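# The Kesten–Stigum bound and condensation in the regular $k$-SAT model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large $k$, Bapst and Coja-Oghlan located the condensation transition of random regular $k$-SAT through a distributional fixed point problem. We ask when the transition is given in closed form by the Kesten–Stigum bound. We prove that this is the case for 3-SAT with any even variable degree $d\ge20$. By contrast, condensation occurs strictly earlier for 3-SAT with $d\in\{10,12\}$, and for every $k\ge4$ and every degree at which the bound is finite. Among the cases with a finite bound, only $k=3$, $d\in\{14,16,18\}$ remain open. As $d\to\infty$, the bound is asymptotically tight for $k=4$ but not for $k\ge5$. We also show, for all $k\ge3$ and even $d$, that the free energy never returns to its annealed value after the transition.

## 1. Introduction

### 1.1. Background and motivation

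The cavity method predicts that random constraint satisfaction problems undergo a condensation phase transition [15]. Its location usually involves an equation or an optimisation problem on a space of probability measures. There is also an elementary candidate for the location, the *Kesten–Stigum bound* [14], at which the trivial fixed point of Belief Propagation becomes unstable. In uniformly random $k$-SAT the fluctuating literal degrees destroy this fixed point. In regular $k$-SAT it survives, so one can ask whether the candidate is correct.

Let $k\ge3$ and let $d\ge2$ be even. The random regular formula $\mathbf\Phi$ has $n$ variables and $m=dn/k$ clauses of length $k$, and each of the $2n$ literals occurs exactly $d/2$ times [18]. Writing $E_\Phi(\sigma)$ for the number of clauses that $\sigma$ violates, set
$$Z_\Phi(\beta)=\sum_{\sigma\in\{\pm1\}^n}e^{-\beta E_\Phi(\sigma)},\qquad \phi(\beta)=\limsup_{n\to\infty}\frac1n\mathbb E\ln Z_{\mathbf\Phi}(\beta)\qquad(0<\beta<\infty).$$
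We will not need the existence of the limit.

Bapst and Coja-Oghlan [2] determined the first singularity of $\phi$ for $k\ge k_0$ and $d$ up to the satisfiability threshold. Their analysis uses that almost all variables in a cluster are nearly frozen, which is a feature of large $k$. Here we study the opposite mechanism, in which condensation starts from infinitesimal biases.

### 1.2. Results

Let $c=1-e^{-\beta}$ and let $s=s(\beta)$ be the unique root in $(0,1)$ of
$$s=c\left(\frac{1+s}2\right)^k.\tag{1.1}$$
By convexity the root is simple, so $s$ is analytic and strictly increasing in $\beta$. The annealed free energy $\lim\frac1n\ln\mathbb EZ_{\mathbf\Phi}(\beta)$ equals
$$F(\beta)=\ln2+\frac dk\ln(1-s)-\frac d2\ln(1-s^2),$$
and $\phi\le F$ by Jensen's inequality. Put
$$\lambda=\lambda(\beta)=(d-1)(k-1)s^2.$$
The Kesten–Stigum bound $\beta_{\rm KS}(d,k)$ is the solution of $\lambda(\beta)=1$, or $\infty$ if there is none. For $k=3$ it is finite iff $d\ge10$, and for $k=4$ iff $d\ge46$.

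Our first result is that a single threshold separates the two phases.

**Theorem 1.1.** *For all $k\ge3$ and even $d$ there is $\beta_{\rm cond}(d,k)\in(0,\beta_{\rm KS}(d,k)]$ such that $\phi(\beta)=F(\beta)$ for $\beta\le\beta_{\rm cond}$ and $\phi(\beta)<F(\beta)$ for all $\beta>\beta_{\rm cond}$. If $\beta_{\rm cond}<\infty$, then $\phi$ is not analytic there.*

In the range treated in [2], this is the threshold of that paper, by its Corollaries 1.4 and 1.5. The latter gives $\phi<F$ along a sequence decreasing to $\beta_{\rm cond}$. Our main result is an explicit formula for 3-SAT.

**Theorem 1.2.** *For every even $d\ge20$,*
$$\beta_{\rm cond}(d,3)=\beta_{\rm KS}(d,3)=-\ln\left(1-\frac{16(d-1)}{(1+\sqrt{2d-2})^3}\right).$$

The formula fails for small $d$, and its analogue fails for all longer clauses.

**Theorem 1.3.** *Suppose that $k=3$ and $d\in\{10,12\}$, or that $k\ge4$ and $\beta_{\rm KS}(d,k)<\infty$. Then $\beta_{\rm cond}(d,k)<\beta_{\rm KS}(d,k)$.*

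The case $k=4$ lies exactly on the boundary.

**Theorem 1.4.** *As $d\to\infty$ we have $\beta_{\rm cond}(d,4)/\beta_{\rm KS}(d,4)=1-O(d^{-1/2})$. For each fixed $k\ge5$ we have $\limsup_{d\to\infty}\beta_{\rm cond}(d,k)/\beta_{\rm KS}(d,k)<1$.*

We do not settle $k=3$ with $d\in\{14,16,18\}$. The obstruction behind Theorem 1.3 disappears at $d=14$, and we conjecture that Theorem 1.2 extends to these three degrees. The degrees in Theorem 1.2 lie above the satisfiability threshold, so the theorem concerns the positive-temperature version of MAX-3-SAT.

### 1.3. Outline and related work

Variational formulas for condensation thresholds are known for broad classes of random factor graphs [6, 7]. For the Erdős–Rényi type models of [6], that paper also proves that the Kesten–Stigum bound is an upper bound. For uniformly random $k$-SAT, He, Li and Yang [13] determine the condensation threshold for large $k$, and Panchenko [16] proves the Mézard–Parisi formula. These results do not decide whether the bound is attained in the regular model.

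In that model, at $\beta=\infty$, the parameter $\lambda$ appears in the variance computation of Coja-Oghlan and Wormald [8]. Castellana and Zdeborová [5] observed numerically that Belief Propagation on regular 3-SAT stops converging at $d=10$.

The closest work concerns reconstruction on trees. The Kesten–Stigum bound is tight for symmetric and nearly symmetric binary channels [3, 4], and Sly [22] treated Potts channels. For hypertrees, see Gu and Polyanskiy [12], Gu and Pandey [11], and Gu [10]. The last paper derives consequences for condensation in NAE-SAT and hypergraph bicolouring.

These hypertree models are invariant under flipping all spins, whereas a SAT clause is not. Its cubic Fourier coefficient pushes the recursion away from the trivial fixed point, and this changes the answer. For instance, in the model of [11] the bound is tight at large degree for all arities up to six.

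Our main new tool is Lemma 3.2, an inequality for combining asymmetric messages at a variable node. Unlike the central limit approximations in [11, 22], it is explicit at every degree. It uses the Fourier transform of log-likelihood ratios, which is familiar from coding theory [20].

Several other ingredients adapt known ideas. Controlling a fourth moment alongside the second follows [11, 22]. Expansions around the trivial fixed point were developed by Sly and, non-rigorously but in great generality, by Ricci-Tersenghi, Semerjian and Zdeborová [19]. The latter also predicted degree-dependent tightness for the four-state Potts antiferromagnet. Section 4.1 adapts the interpolation method [9, 17], with Salez's random walk for prescribed degrees [21]. Section 5 uses the planting technique of [1, 2].

### 1.4. Notation and preliminaries

As in [2], we use the configuration model. Each literal has $d/2$ *clones*, each clause has $k$ *slots*, and $\mathbf\Phi$ is a uniformly random bijection between slots and clones. Exchanging two clones changes $\ln Z$ by at most $2\beta$. Hence, by Azuma's inequality, for every $\gamma>0$,
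$$\mathbb P\big[|\ln Z_{\mathbf\Phi}-\mathbb E\ln Z_{\mathbf\Phi}|>\gamma n\big]\le e^{-\Omega(n)}.\tag{1.2}$$

We write $\langle\cdot\rangle$ for averages over independent samples from the Gibbs measure, and $e_j$ for the elementary symmetric polynomials. Throughout, $D=d-1$. Since $(1+2^{1-k})^k<2$, equation (1.1) gives $s<2^{1-k}$.

## 2. Outline

### 2.1. The planted model

The *pattern* of a clause under an assignment is the vector $\tau\in\{\pm1\}^k$ with $\tau_i=1$ iff the $i$th literal is **false**. With $b_j=s+\dots+s^{j-1}$, define on $[-1,1]^k$ the multilinear function
$$f(t)=\frac{\prod_i(1+st_i)-s\prod_i(1+t_i)}{1-s}=1-\sum_{j=2}^kb_je_j(t).$$
By (1.1), on $\{\pm1\}^k$ we have
$$f(\tau)=(1-s)^{-1}e^{-\beta\mathbf 1\{\tau=(1,\dots,1)\}}\prod_i(1+s\tau_i).$$
Thus $f>0$, and $P=2^{-k}f$ is a probability distribution on patterns with uniform marginals. Every assignment falsifies exactly half of the clones. Therefore, if $\tau^1,\dots,\tau^m$ are the patterns under $\sigma$, then
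$$e^{-\beta E_\Phi(\sigma)}=2^{-n}e^{nF}\prod_{i=1}^mf(\tau^i).\tag{2.1}$$

The *planted pair* $(\hat{\mathbf\Phi},\hat\sigma)$ has law proportional to $e^{-\beta E_\Phi(\sigma)}$. Given $\hat{\mathbf\Phi}$, the assignment $\hat\sigma$ is a Gibbs sample. By (2.1), the pair can be generated as follows.

1. Choose $\hat\sigma$ uniformly.
2. Draw $m$ independent patterns from $P$, conditioned on exactly half of their entries being $1$.
3. Match the slots to clones of the prescribed truth values uniformly at random.

By the local limit theorem, the event in step 2 has probability $\Theta(n^{-1/2})$, both under $P$ and under the uniform distribution. Hence $\mathbb EZ_{\mathbf\Phi}=\Theta(e^{nF})$, and for any event $\mathcal E$,
$$\mathbb P[\hat{\mathbf\Phi}\in\mathcal E]=\Theta(e^{-nF})\,\mathbb E[Z_{\mathbf\Phi}\mathbf 1\{\mathbf\Phi\in\mathcal E\}].\tag{2.2}$$
In particular,
$$\mathbb P[\ln Z_{\hat{\mathbf\Phi}}\le n(F-\gamma)]=O(e^{-\gamma n}).\tag{2.3}$$

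In Section 5.1 we show that raising the temperature amounts to a random rewiring of $\hat{\mathbf\Phi}$. This yields the following.

**Proposition 2.1.** *If $\beta'<\beta$ and $\phi(\beta')<F(\beta')$, then $\phi(\beta)<F(\beta)$.*

### 2.2. Non-reconstruction

Consider the following infinite tree, whose root is a literal with a uniformly random value in $\{\pm1\}$. Below each literal $l$ there are $(D-1)/2$ clauses containing $l$ and $(D+1)/2$ clauses containing $\neg l$. Each clause has $k-1$ new literals as children. Their values are drawn from $P$, conditioned on the entry that is already known.

Let $t^{(\ell)}$ be the conditional mean of the root value given generation $\ell$. By the Markov property this is a reversed martingale, so it converges to a limit $t$ with $\mathbb Et=0$. We say that *non-reconstruction* holds if $t=0$ almost surely. Section 3 proves the following.

**Proposition 2.2.** *Non-reconstruction holds in each of these cases.*

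1. *$k=3$, $d\ge20$ and $\lambda\le1$.*
2. *$k=4$ and $\lambda\le1-Cd^{-1/2}$, for a suitable absolute constant $C$.*
3. *$\beta$ is sufficiently small in terms of $d$ and $k$.*

In Section 5.2 we transfer this to the formula.

**Proposition 2.3.** *Non-reconstruction implies $\frac1n\mathbb E\ln Z_{\mathbf\Phi}(\beta)\to F(\beta)$.*

### 2.3. The Bethe free energy near the trivial fixed point

Write $f(\tau,t_1,\dots,t_{k-1})=w-\tau N$, so that
$$w=1-\sum_{j=2}^{k-1}b_je_j(t_1,\dots,t_{k-1}),\qquad N=\sum_{j=2}^kb_je_{j-1}(t_1,\dots,t_{k-1}).\tag{2.4}$$
For $x\in(0,1)$, let the $t_i$ be independent and uniform on $\{\pm\sqrt x\}$, and let $(w_j,N_j)_{j\le d}$ be independent copies of $(w,N)$. Set
$$X=f(t_1,\dots,t_k),\qquad Y=\frac12\sum_{\tau=\pm1}\prod_{j\le d/2}(w_j-\tau N_j)\prod_{j>d/2}(w_j+\tau N_j),$$
$$\mathcal B(x)=\mathbb E[Y\ln Y]-\frac{d(k-1)}k\mathbb E[X\ln X].$$
The next two statements are proved in Section 4.

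**Proposition 2.4.** *If $\mathcal B(x)>0$ for some $x$, then $\phi(\beta)<F(\beta)$.*

**Proposition 2.5.** *Let $A=1+4s+s^2$. As $x\to0$,*
$$\frac{4\mathcal B(x)}{d(k-1)s^2}\ge(\lambda-1)x^2+\left[\Big(\lambda-\frac23\Big)(k-2)A-\frac{2(d-2)}{3(d-1)}\lambda^2\right]x^3-O(x^4).$$
*For fixed $k$, the error term is uniform in $d$ and $\beta$ as long as $\lambda$ stays bounded.*

### 2.4. Proofs of the theorems

*Proof of Theorem 1.1.* Let $\beta_{\rm cond}=\inf\{\beta:\phi(\beta)<F(\beta)\}$. It is positive by Propositions 2.2(3) and 2.3. If $\lambda>1$, then $\mathcal B(x)>0$ for small $x$ by Proposition 2.5, so $\beta_{\rm cond}\le\beta_{\rm KS}$ by Proposition 2.4.

Proposition 2.1 gives $\phi<F$ beyond $\beta_{\rm cond}$. Equality holds at $\beta_{\rm cond}$ because $\phi$ is Lipschitz. Since $F$ is analytic, $\phi$ cannot be analytic at $\beta_{\rm cond}$. ∎

*Proof of Theorem 1.2.* Propositions 2.2(1) and 2.3 give $\beta_{\rm cond}\ge\beta_{\rm KS}$. Now insert $s=(2d-2)^{-1/2}$ into (1.1). ∎

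*Proof of Theorem 1.3.* At $\lambda=1$, the coefficient of $x^3$ in Proposition 2.5 is
$$\frac13\left[(k-2)A-2\,\frac{d-2}{d-1}\right].$$
This is positive for $k\ge4$. For $k=3$ we have $(d-2)/(d-1)=1-2s^2$, so the coefficient equals $(5s-1)(1+s)/3$. This is positive iff $2d-2<25$.

In the stated cases we therefore have $\mathcal B(x)>0$ at $\beta_{\rm KS}$ for some $x$. By continuity the same holds slightly below $\beta_{\rm KS}$, and Proposition 2.4 applies. ∎

*Proof of Theorem 1.4.* By (1.1), $\beta=2^ks(1+O(s))$ as $s\to0$. Thus $\beta/\beta_{\rm KS}=\sqrt\lambda\,(1+O(d^{-1/2}))$ for $\lambda\le1$. The claim for $k=4$ follows from Theorem 1.1 and Propositions 2.2(2) and 2.3.

For $k\ge5$ and $0.99\le\lambda\le1$, the coefficient of $x^3$ exceeds $0.3$. Choose $x=x(k)\le0.1$ so small that the error term is at most $0.1x^3$. Then $\mathcal B(x)>0$ at $\lambda=1-0.1x$, for all large $d$. ∎

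## 3. Belief Propagation on the tree

*This section is devoted to Proposition 2.2.*

### 3.1. Messages and their transforms

A *message* is a centred random variable with values in $(-1,1)$. For independent messages $a,b$, define the law of $a\oplus b$ by
$$\mathbb E\,g(a\oplus b)=\mathbb E\left[(1+ab)\,g\Big(\frac{a+b}{1+ab}\Big)\right].$$
This is Bayes' rule for combining two conditionally independent observations of a uniform bit.

Evaluate $w,N$ from (2.4) at independent copies of $t$, and define the clause message $a$ by $\mathbb Eg(a)=\mathbb E[w\,g(-N/w)]$. Then
$$t\overset{d}{=}a^{\oplus(D-1)/2}\oplus(-a)^{\oplus(D+1)/2}.\tag{3.1}$$
Indeed, Bayes' rule gives this relation between $t^{(\ell)}$ and $t^{(\ell+1)}$. It passes to the limit because $f$ is bounded away from zero on $[-1,1]^k$.

For a message $M=\tanh h$, let
$$T_M(\omega)=\mathbb E[e^{i\omega h}\operatorname{sech}h].$$
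The definition of $\oplus$ gives $T_{a\oplus b}=T_aT_b$, and clearly $T_{-a}=\overline{T_a}$. Put
$$\nu(d\omega)=\frac{d\omega}{2\cosh(\pi\omega/2)},\qquad u=\frac{1+\omega^2}2.$$
The probability measure $\nu$ has characteristic function $\operatorname{sech}$. Its first three even moments are $1,5,61$, so $\int u^3d\nu=10$. Since $\operatorname{sech}-\operatorname{sech}''=2\operatorname{sech}^3$, we obtain
$$\int T_M\,d\nu=\mathbb E[1-M^2],\qquad\int uT_M\,d\nu=\mathbb E[(1-M^2)^2].\tag{3.2}$$

The *Gaussian message* of strength $g\ge0$ is $M=\tanh h$, where $h$ has density $e^{-g/2}\cosh h$ with respect to $\mathcal N(0,g)$. Its transform is $e^{-gu}$. Let $\psi(g)=\mathbb EM^2$, and define
$$G(x)=x+x^2+x^3/3.$$

**Lemma 3.1.** *For all $g\ge0$ we have $G(\psi(g))\le g$.*

*Proof.* For $g>0$, put $x=\psi(g)$ and $v=\mathbb EM^4/x\le1$. By (3.2), $\psi'(g)=1-2x+xv$. Gaussian integration by parts gives $\mathbb E[hM^3]=g\,\mathbb E[3M^2-2M^4]$. Moreover, $hM^3\ge M^4+M^6/3$, and $\mathbb EM^6\ge v^2x$ by Cauchy–Schwarz. Hence $v(1+v/3)\le g(3-2v)$.

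Suppose that $G(x)\ge g$. Then
$$v(1+v/3)-G(x)(3-2v)\le0.$$
The left side is strictly increasing in $v$. Its value at $v^*=x(3+2x)/(1+x)^2$, multiplied by $(1+x)^2/x$, is
$$3+2x+\frac{x(3+2x)^2}{3(1+x)^2}-\Big(3+3x-x^3-\frac{x^4}3\Big)>0.$$
Thus $v\le v^*$, and so $\psi'(g)\le1-2x+xv^*=(1+x)^{-2}=1/G'(x)$.

The function $G(\psi(g))-g$ therefore has nonpositive derivative wherever it is nonnegative. As it vanishes at $0$, it is never positive. ∎

### 3.2. The variable nodes

Assume from now on that $x=\mathbb Et^2>0$. Let $\kappa=1-1/D$ and
$$r=D\,\mathbb Ea^2,\qquad\rho=D\,\mathbb Ea^4,\qquad y=2D\,\mathbb E\big[1-\sqrt{1-a^2}\big].$$
These quantities are related by the identity
$$2\big(1-\sqrt{1-a^2}\big)=a^2+\frac{a^4}{(1+\sqrt{1-a^2})^2}.\tag{3.3}$$
The next two lemmas use only (3.1).

**Lemma 3.2.** *If $D\ge3$, then*
$$x+\kappa x^2+\frac{\kappa^2}3x^3\le r+\frac5{27}\rho+6\Big(\frac yD\Big)^3.$$

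*Proof.* Let $R=\operatorname{Re}T_a$. By (3.1) and (3.2),
$$x=\int\big(1-|T_a|^{D-1}R\big)\,d\nu.$$

*Step 1: comparison with a Poisson number of symmetric messages.* Where $R\ge0$, the integrand is at most
$$1-R^D=D\int_0^{1-R}(1-z)^{D-1}dz\le\kappa^{-1}\big(1-e^{-(D-1)(1-R)}\big).$$
Where $R<0$, the integrand is at most $1+|R|$, while the right side above is at least $1$.

Since $1-\cos(\omega h)\le\omega^2(\cosh h-1)$, we have
$$1-\cos(\omega h)\operatorname{sech}h\le2u(1-\operatorname{sech}h).$$
Hence $R\ge1-uy/D$. The inequality $z-1\le\frac4{27}z^3$ for $z\ge0$ now shows that the negative part of $R$ has integral at most $\frac{40}{27}(y/D)^3$. Setting $H(p,g)=\int e^{-p(1-R)-gu}d\nu$, we conclude that
$$x\le\kappa^{-1}\big(1-H(D-1,0)\big)+\tfrac32(y/D)^3.\tag{3.4}$$

*Step 2: comparison with a Gaussian message.* Let $\tilde a$ be $a$ multiplied by an independent uniform sign. Its transform is $R$. Thus $e^{-p(1-R)-gu}$ is the transform of a message $M$, namely the combination of a Gaussian message with $\mathrm{Po}(p)$ copies of $\tilde a$.

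By (3.2), $H=\mathbb E[1-M^2]$ and $-\partial_gH=\mathbb E[(1-M^2)^2]$. Furthermore,
$$\begin{aligned}-\partial_pH&=\mathbb E(M\oplus\tilde a)^2-\mathbb EM^2=\mathbb E\frac{a^2(1-M^2)^2}{1-M^2a^2}\\&\le\mathbb E\big[a^2(1-M^2)^2+a^4M^2(1-M^2)\big]=-\frac{r-\rho}D\,\partial_gH+\frac\rho DH.\end{aligned}$$
It follows that, with $q=\kappa-p/D$, the function $p\mapsto e^{-q\rho}H(p,q(r-\rho))$ is nondecreasing on $[0,D-1]$. Therefore
$$H(D-1,0)\ge e^{-\kappa\rho}\big(1-\psi(\kappa(r-\rho))\big).$$

*Step 3: conclusion.* Let $U(z)=1-e^{-z}(1-\psi(\kappa(r-\rho)))$. Then $\frac{d}{dz}G(U)=(1+U)^2(1-U)\le32/27$. By Step 2 and Lemma 3.1,
$$G\big(1-H(D-1,0)\big)\le G(U(\kappa\rho))\le\kappa(r-\rho)+\tfrac{32}{27}\kappa\rho.$$
Since $0\le G'\le4$ on $[0,1]$, inequality (3.4) yields $G(\kappa x)\le\kappa\big(r+\frac5{27}\rho+6(y/D)^3\big)$. Divide by $\kappa$. ∎

We also need the third and fourth moments. Put
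$$\xi=|\mathbb Et^3|/x,\qquad v=\mathbb Et^4/x,\qquad\delta=y/x-1.$$
Clearly $\xi,v\le1$.

**Lemma 3.3.** *We have $|\mathbb Et^3|\le\mathbb E|a|^3$, $\delta\ge0$ and $v\le4\delta$. If $\delta\le\delta'\le1$, then $v\le4\delta'/(1+\delta')^2$.*

*Proof.* By (3.1), $t\overset d=M\oplus b$ with $M$ symmetric and $b=-a$. Let $J=(1-M^2)/(1-M^2b^2)\in[0,1]$. A direct calculation gives
$$\frac12\sum_\pm\frac{(b\pm M)^3}{(1\pm Mb)^2}=(3M^2-2M^4)b+b^3J^2\big[(1-M^2)(1-2M^2)-M^2(1-b^2)(1+2M^2)\big].$$
The left side has expectation $\mathbb Et^3$, and the first term on the right has expectation zero. Since $M^2(1-b^2)\le1-J$ and $3J^2(1-J)\le4/9$, the factor multiplying $b^3$ lies in $[-\frac18-\frac49,1]$. This proves the first claim.

Next, $T_t(0)=T_a(0)^D\ge1-y/2$. Apply Jensen's inequality to the convex function $z\mapsto(1+\sqrt{1-z})^{-1}$, under the law of $t$ reweighted by $t^2/x$. This gives
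$$y\ge2(1-T_t(0))=\mathbb E\frac{2t^2}{1+\sqrt{1-t^2}}\ge\frac{2x}{1+\sqrt{1-v}}.$$
Thus $\delta\ge0$ and $\sqrt{1-v}\ge(1-\delta)/(1+\delta)$. The remaining claims follow. ∎

### 3.3. The clause nodes: proof of Proposition 2.2

In each case we derive a contradiction from $x>0$.

*Cases 2 and 3.* Here $w^{-1}=1+O(s)$ and $|a|=O(s)$. By orthogonality, $\mathbb EN^2=\sum_{j\ge2}b_j^2\binom{k-1}{j-1}x^{j-1}$. Hence (3.3) gives
$$y\le(1+O(s))\,\lambda\,\frac{(1+x)^{k-1}-1}{k-1}.$$
For small $\beta$ this contradicts $\delta\ge0$, which proves case 3.

For $k=4$ the last fraction equals $G(x)$. Also, $r+\frac5{27}\rho\le y$ by (3.3). If $\lambda\le1$, Lemma 3.2 therefore gives
$$\kappa^2G(x)\le(1+O(d^{-1/2}))\,\lambda\,G(x).$$
This proves case 2.

*Case 1.* Now $D\ge19$ and $s^2\le1/(2D)\le1/38$, so $s<0.1623$. Let $t_1,t_2$ be independent copies of $t$, and put
$$p=t_1t_2,\qquad\theta=1+s,\qquad L=t_1+t_2+\theta p.$$
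Then $N=sL$ and $w=1-sp$. In particular, $|a|\le s(3+s)/(1-s)<0.613$. By (3.3) and Lemma 3.3,
$$y\le r+0.313\rho,\qquad\xi\le0.0323\,r/x.\tag{3.5}$$
We have $1/w\le1+sp+0.0315p^2$ and $s^2/(2(1-s)^3)\le0.0224$. Thus
$$r\le\tfrac12\mathbb E[L^2(1+sp+0.0315p^2)],\qquad\rho\le0.0224\,\mathbb EL^4.$$
Expanding and using $\mathbb Et=0$, we find
$$\begin{aligned}\mathbb EL^2&=2x+\theta^2x^2,\\ \mathbb E[L^2p]&\le x^2(2+4\theta\xi+\theta^2\xi^2),\\ \mathbb E[L^2p^2]&\le x^2(2v+2\xi^2+4\theta\xi v+\theta^2v^2),\\ \mathbb EL^4&\le x^2\big(2v/x+6+24\theta\xi+12\theta^2(v+\xi^2)+8\theta^3\xi v+\theta^4v^2\big).\end{aligned}$$
Write $r=x+B_1x^2$ and $\rho=B_2x^2$. Since $v^2\le v$,
$$\begin{aligned}B_1&\le0.838+0.378\xi+0.142\xi^2+0.074\xi v+0.053v,\\ B_2&\le0.135+0.625\xi+0.364\xi^2+0.282\xi v+0.405v+0.045v/x.\end{aligned}$$

We first eliminate $\xi$. From $\xi,v\le1$ we get $B_1\le1.485$, so $\xi\le0.081$ by (3.5). This improves the bound to $B_1\le1$. Hence $\xi\le0.0323(1+x)\le0.065$, and
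$$B_1\le0.851+0.013x+0.058v,\qquad B_2\le0.156+0.021x+0.424v+0.045v/x.\tag{3.6}$$

Next we bound $\delta$. By (3.5), (3.6) and Lemma 3.3,
$$\delta\le x(B_1+0.313B_2)\le1.111x+0.0141v\le1.111x+0.0564\,\delta.$$
Therefore $\delta\le1.2x$ and $y\le2.2x$.

As $\kappa\ge18/19$, Lemma 3.2 now gives $0.947+0.289x\le B_1+\frac5{27}B_2$. By (3.6), this implies
$$0.067+0.272x\le0.137v+0.0084\,v/x.\tag{3.7}$$
Since $v\le1$ and $v/x\le4.8$, it follows that $x<1/2$. We may thus take $\delta'=1.2x$ in Lemma 3.3, and (3.7) yields
$$(0.067+0.272x)(1+1.2x)^2\le4.8\,(0.137x+0.0084).$$
Expanding, we obtain $0.026-0.225x+0.749x^2\le0$. This is impossible, because $0.225^2<4\cdot0.026\cdot0.749$. ∎

## 4. The Bethe free energy

*Here we establish Propositions 2.4 and 2.5, in the notation of Section 2.3.*

### 4.1. Interpolation: proof of Proposition 2.4

Fix $z\in(0,1)$ and a random variable $\eta\in[0,1]$. Attaching a *field* to a clone multiplies the weight of each assignment that falsifies the clone by $\zeta=1-c\eta_1\cdots\eta_{k-1}$, where the $\eta_i$ are fresh independent copies of $\eta$.

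Attach $i$ clauses and $j$ fields to distinct, uniformly random clones, and let $Z_{i,j}$ be the resulting partition function. Set
$$W(i,j)=\ln\mathbb EZ_{i,j}^z,\qquad C_0=\mathbb E(1-c\eta_1\cdots\eta_k)^z.$$
Adding a clause or a field changes $W$ by at most $\beta$.

Fix $\varepsilon>0$ and suppose that at least $\varepsilon dn/2$ clones are free. Write $(1-h)^z=1-\sum_{l\ge1}\gamma_lh^l$, where $\gamma_l>0$ and $\sum_l\gamma_l=1$. Let $p_l=\mathbb E\eta^l$, and let $Q_l$ be the fraction of free clones that are false under each of $l$ independent Gibbs samples. Given the current system, a new clause multiplies $Z^z$ on average by
$$1-\sum_l\gamma_lc^l\langle Q_l^k\rangle+O(1/n).$$
A new field multiplies it on average by $1-\sum_l\gamma_lc^l\langle Q_l\rangle p_l^{k-1}$. Finally, $C_0=1-\sum_l\gamma_lc^lp_l^k$.

Use $Q^k+(k-1)p^k\ge kQp^{k-1}$, and average over the current system with weight $Z^z_{i,j}$. This gives
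$$e^{W(i+1,j)-W(i,j)}+(k-1)C_0\le k\,e^{W(i,j+1)-W(i,j)}+O(1/n).$$
By concavity of the logarithm,
$$W(i,j+1)\ge\frac1kW(i+1,j)+\frac{k-1}k\big(W(i,j)+\ln C_0\big)-O(1/n).\tag{4.1}$$

Run a random walk from $(0,\lfloor(1-\varepsilon)dn\rfloor)$. It moves from $(i,j+1)$ to $(i+1,j)$ with probability $1/k$, and to $(i,j)$ otherwise. Stop when no fields remain or fewer than $\varepsilon dn/2$ clones are free.

The number of free clones is a martingale with bounded increments. So with high probability the walk ends at $((1-\varepsilon)m+o(n),0)$. Sum (4.1) along the walk, let $n\to\infty$ and then $\varepsilon\to0$. Since $z\,\mathbb E\ln Z_{\mathbf\Phi}\le W(m,0)$ and $Z_{0,dn}$ factorises over the variables, we obtain
$$z\phi(\beta)\le\ln\mathbb E\Big(\prod_{j\le d/2}\zeta_j+\prod_{j>d/2}\zeta_j\Big)^z-\frac{d(k-1)}k\ln C_0,\tag{4.2}$$
with independent copies $\zeta_j$ of $\zeta$.

It remains to choose $\eta$. Let $\eta(t)=\frac{(1+s)(1+t)}{2(1+st)}$, so that $\eta(1)=1$ and $\eta(-1)=0$. By (1.1),
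$$1-c\prod_{i\le k}\eta(t_i)=\frac{(1-s)f(t_1,\dots,t_k)}{\prod_i(1+st_i)}.$$
Taking $t_1=\pm1$ gives the corresponding formula for a field. Now let $\eta=\eta(t')$, where $t'$ has the uniform law on $\{\pm\sqrt x\}$ reweighted by $(1+st')^z$. The reweighting cancels the random denominators. Its normalising constant appears with exponent $d(k-1)$ in both terms of (4.2), and so cancels too. We are left with
$$z\big(\phi(\beta)-F(\beta)\big)\le\ln\mathbb EY^z-\frac{d(k-1)}k\ln\mathbb EX^z.$$
As $\mathbb EX=\mathbb EY=1$, the right side vanishes at $z=1$ and has derivative $\mathcal B(x)>0$ there. It is therefore negative for $z$ slightly smaller than $1$. ∎

### 4.2. The expansion: proof of Proposition 2.5

For $l\in\{k-1,k\}$, let $\Xi=\sum_{j\ge2}b_je_j(t_1,\dots,t_l)$ and $\Gamma_l=\mathbb E[(1-\Xi)\ln(1-\Xi)]$. We have $\Xi=O(sx)$, $\mathbb E\Xi=0$, and
$$\mathbb E\Xi^2=\sum_{j\ge2}b_j^2\binom ljx^j,\qquad\mathbb E\Xi^3=6\binom l3s^3x^3+O(s^3x^4).$$
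The leading term of the third moment counts triangles. Since $b_3^2+2s^3=As^2$, Taylor's formula gives
$$\Gamma_l=\frac{s^2}2\left[\binom l2x^2+A\binom l3x^3\right]+O(s^2x^4).\tag{4.3}$$

Define $a$ by $\mathbb Eg(a)=\mathbb E[w\,g(-N/w)]$, and let $\alpha_j=\mathbb Ea^j$. Then $\alpha_1=0$. We use $1/w=1+(1-w)+O(s^2x^2)$, together with $\mathbb E[e_1^2e_2]=2\binom{k-1}2x^2$ and $\mathbb Ee_1^3=0$, to find
$$\alpha_2=(k-1)s^2\Big(x+\frac{k-2}2Ax^2\Big)+O(s^2x^3),\qquad\alpha_3=O(s^3x^2).\tag{4.4}$$

With independent copies $a_j$ of $a$, let
$$Y_0=\frac12\sum_{\tau=\pm1}\prod_{j\le d/2}(1+\tau a_j)\prod_{j>d/2}(1-\tau a_j).$$
Factor $\prod_jw_j$ out of $Y$, and note that $\mathbb E[Y\mid w_j,N_j]=w_j$. This shows that
$$\mathbb E[Y\ln Y]=d\,\Gamma_{k-1}+\mathbb E[Y_0\ln Y_0].$$
We have $\mathbb EY_0=1$ and
$$\begin{aligned}\mathbb EY_0^2&=\tfrac12(1+\alpha_2)^d+\tfrac12(1-\alpha_2)^d,\\ \mathbb EY_0^3&=\tfrac14\big((1+3\alpha_2)^2-\alpha_3^2\big)^{d/2}+\tfrac34\big((1-\alpha_2)^2-\alpha_3^2\big)^{d/2}.\end{aligned}$$
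Now apply the inequality $h\ln h\ge(h-1)+\frac12(h-1)^2-\frac16(h-1)^3$, valid for all $h>0$. Since $ds^2$ is bounded, (4.4) gives
$$\begin{aligned}\mathbb E[Y_0\ln Y_0]&\ge\frac12\binom d2\alpha_2^2-\binom d3\alpha_2^3-O(ds^2x^4)\\&=\frac{d(k-1)s^2}4\left[\lambda x^2+\lambda(k-2)Ax^3-\frac{2(d-2)}{3(d-1)}\lambda^2x^3-O(x^4)\right].\end{aligned}$$
On the other hand, by (4.3),
$$d\,\Gamma_{k-1}-\frac{d(k-1)}k\Gamma_k=-\frac{d(k-1)s^2}4\left[x^2+\frac23(k-2)Ax^3+O(x^4)\right].$$
As $\mathbb E[X\ln X]=\Gamma_k$, adding the last two displays completes the proof. ∎

## 5. Properties of the planted formula

*It remains to prove Propositions 2.1 and 2.3.*

### 5.1. Rewiring: proof of Proposition 2.1

Primes denote quantities at inverse temperature $\beta'<\beta$.

**Lemma 5.1.** *There is a random set $K\subseteq[k]$ with the following property. Draw $\tau$ from $P$ independently of $K$, and replace its entries outside $K$ by independent uniform signs. Then the result has law $P'$.*

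*Proof.* Comparing Fourier coefficients, it suffices to arrange that $\mathbb P[K\supseteq S]=b'_{|S|}/b_{|S|}$ whenever $|S|\ge2$. Let $\pi=\frac{s'(1-s)}{s(1-s')}$, and put
$$g_j=\frac{b_j'}{b_j}-\pi=\pi\,\frac{s^{j-1}-(s')^{j-1}}{1-s^{j-1}}\quad(j\ge2),\qquad g_1=(k-1)g_2,\qquad g_0=1-\pi.$$
To each set of size $l$ assign the mass
$$\pi\mathbf 1\{l=k\}+\sum_{i=0}^{k-l}(-1)^i\binom{k-l}ig_{l+i}.$$
By inclusion–exclusion, the supersets of $S$ have total mass $\pi+g_{|S|}$. So we only need to check that the masses are nonnegative.

We have $g_2=s'g_0$, and $g_{j+1}\le2sg_j$ for $j\ge2$. Since $s<2^{1-k}$, it follows that $(k-j)g_{j+1}\le g_j$ for all $j\ge1$. For $l\ge1$, the alternating sum therefore has nonincreasing terms and is nonnegative. For $l=0$ it is at least
$$g_0-kg_1+\binom k2g_2-\binom k3g_3\ge g_0\left(1-\binom k2s-2\binom k3s^2\right)\ge g_0\Big(1-\frac34-\frac18\Big)>0.\qquad∎$$

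Given a formula $\Phi$, obtain $\mathcal R\Phi$ as follows. Draw an independent copy of $K$ for each clause, detach the clones in the slots outside $K$, and reattach all detached clones by a uniformly random bijection. Then $\mathcal R\mathbf\Phi$ has the same law as $\mathbf\Phi$.

We claim that $\mathcal R\hat{\mathbf\Phi}$ is close to $\hat{\mathbf\Phi}'$. Fix $\varepsilon>0$. In $\hat{\mathbf\Phi}$, the joint empirical distribution of the patterns and the sets $K$ concentrates exponentially around the product law. In particular, about half of the detached clones are false. By Lemma 5.1 and Azuma's inequality, with probability $1-e^{-\Omega(n)}$ the empirical pattern distribution of $\mathcal R\hat{\mathbf\Phi}$ is within $\varepsilon$ of $P'$. The same holds for $\hat{\mathbf\Phi}'$.

Given the planted assignment and the pattern counts, both formulas are uniformly distributed. Indeed, their laws are invariant under permutations of the clauses, of the true clones and of the false clones. For two count vectors as above, choose representative formulas that differ in $O(\varepsilon n)$ clauses, and apply the same random permutations to both. This couples $\mathcal R\hat{\mathbf\Phi}$ and $\hat{\mathbf\Phi}'$ so that they differ in $O(\varepsilon n)$ clauses with probability $1-e^{-\Omega(n)}$.

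Now suppose that $\phi(\beta')\le F(\beta')-3\gamma$ with $\gamma>0$, and let
$$\mathcal E=\{\Phi:\ln Z_\Phi(\beta')\le n(F(\beta')-2\gamma)\}.$$
By (1.2), $\mathcal R\mathbf\Phi\in\mathcal E$ with high probability. On the other hand, for small $\varepsilon$, the coupling and (2.3) at $\beta'$ give $\mathbb P[\mathcal R\hat{\mathbf\Phi}\in\mathcal E]=O(e^{-2\gamma_0n})$ for some $\gamma_0>0$. By (2.2),
$$\mathbb E[Z_{\mathbf\Phi}(\beta)\mathbf 1\{\mathcal R\mathbf\Phi\in\mathcal E\}]=O(e^{n(F(\beta)-2\gamma_0)}).$$
Markov's inequality shows that $\ln Z_{\mathbf\Phi}(\beta)\le n(F(\beta)-\gamma_0)$ with high probability. Since always $Z\le2^n$, we conclude that $\phi(\beta)<F(\beta)$. ∎

### 5.2. Moment computations: proof of Proposition 2.3

Explore $(\hat{\mathbf\Phi},\hat\sigma)$ from the first variable to a fixed depth $\ell$. Each clone is matched to a uniformly random unexposed slot of its truth value, and vice versa. The empirical pattern distribution tends to $P$. Hence the neighbourhood, with its literal values, converges in law to the tree of Section 2.2, except that the root has $d$ clauses. With high probability it does not contain the second variable.

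By (2.1), the Gibbs mean of $\sigma_1$ given all variables at depth at least $\ell$ equals the posterior mean on this tree. It is a combination of $d$ clause messages, which tend to zero as $\ell\to\infty$ by non-reconstruction. Since $\hat\sigma$ is a Gibbs sample, it follows that $\mathbb E|\langle\sigma_1\sigma_2\rangle_{\hat{\mathbf\Phi}}|\to0$. Consequently,
$$\mathbb E\big\langle(\sigma\cdot\hat\sigma/n)^2\big\rangle_{\hat{\mathbf\Phi}}=n^{-2}\sum_{i,j}\mathbb E\langle\sigma_i\sigma_j\rangle_{\hat{\mathbf\Phi}}^2\to0.$$
Fix $\varepsilon>0$, and let $Z^\varepsilon$ be the contribution to $Z_{\hat{\mathbf\Phi}}$ of the assignments with $|\sigma\cdot\hat\sigma|\le\varepsilon n$. Then $Z_{\hat{\mathbf\Phi}}\le2Z^\varepsilon$ with high probability.

Next, take two assignments with $\sigma\cdot\sigma'=qn$. A fraction $(1+q\tau\tau')/4$ of the clones have the pair of values $(\tau,\tau')$. In $\mathbf\Phi$, the pairs in the slots are distributed as independent samples from this law, conditioned on an event of probability $n^{-O(1)}$. By (2.1),
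$$\mathbb E\,e^{-\beta E_{\mathbf\Phi}(\sigma)-\beta E_{\mathbf\Phi}(\sigma')}\le n^{O(1)}4^{-n}e^{2nF}\Big(1+\sum_{j\ge2}\binom kjb_j^2q^j\Big)^m.$$
Sum over the pairs with $|q|\le\varepsilon$ and divide by $\mathbb EZ_{\mathbf\Phi}$. This gives $\mathbb EZ^\varepsilon\le n^{O(1)}e^{nF+O(\varepsilon^2n)}$. By Markov's inequality, and as $\varepsilon$ is arbitrary, for every $\gamma_0>0$,
$$\mathbb P[\ln Z_{\hat{\mathbf\Phi}}\le n(F+\gamma_0)]\to1.\tag{5.1}$$

Finally, suppose that $\frac1n\mathbb E\ln Z_{\mathbf\Phi}\le F-2\gamma$ along a subsequence, with $\gamma>0$. By (1.2), there is $\gamma_0>0$ such that $\mathbb P[\ln Z_{\mathbf\Phi}>n(F-\gamma)]\le e^{-2\gamma_0n}$ along this subsequence. Then (2.2) gives
$$\mathbb P\big[n(F-\gamma)<\ln Z_{\hat{\mathbf\Phi}}\le n(F+\gamma_0)\big]=O(e^{-\gamma_0n}).$$
Together with (2.3), this contradicts (5.1). The matching upper bound is Jensen's inequality. ∎
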